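\documentclass{article}
\usepackage{times}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[left=35truemm,right=35truemm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Equivalence of Estimating the Class-Prior and Learning a Classifier from Positive and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two tasks on \emph{positive} and \emph{unlabeled} data in the \emph{case-control} scenario: estimating the class-prior and learning a classifier (\emph{PU learning}). The first is usually treated as an easier preliminary to the second. We prove that it is not computationally easier, because a class-prior estimator, used as a black box, supplies descent directions for the unbiased PU risk. For every model of the posterior, the class-prior can be estimated in polynomial time under all input distributions if and only if the posterior can be learned, up to scale, in polynomial time. For separable classes, the two tasks have exactly the same threshold of approximability. Without any model, every upper confidence bound on the class-prior is matched, instance by instance, by the bound read off a trained classifier. For confidence bounds and for separable classes, an estimator that uses $m$ samples yields a classifier from $\tO(m^2)$ samples, and we show that the exponent $2$ is optimal. In the remaining case we use $\tO(m^{5/2})$ samples.
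\end{abstract}

\section{Introduction}
We study binary classification when the training data consist of positive examples and unlabeled examples (PU learning). Its theory began with \citet{denis1998}, and much of its practice follows \citet{elkan2008} and the \emph{unbiased PU learning} of \citet{duplessis2015}. In the \emph{case-control} scenario the two datasets are drawn separately, and the unbiased risk depends on the unknown class-prior $\pi=p(y=+1)$.

The usual remedy is to estimate $\pi$ first. \citet{blanchard2010} and \citet{scott2015} minimize a ratio of probabilities over a class of sets, \citet{duplessis2017} match distributions under a penalized divergence, and \citet{ramaswamy2016} use kernel mean embeddings. \citet{kato2018} questioned this two-step approach and proposed to read the class-prior off the classifier during training. They proved convergence in population for an unrestricted classifier. They also suggested, from their experiments, that the class-prior is hard to estimate on data that are hard to classify. \citet{garg2021} proved that a classifier with a nearly pure top bin gives an accurate class-prior, and left open when such a classifier can be obtained.

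These guarantees all lead from a good classifier to the class-prior. They leave open whether some other estimator, which never classifies a point, can succeed where no good classifier can be found. In this paper, we rule this out and determine how much additional data the classifier needs. Let the estimator use $m$ positive samples.
\begin{itemize}
\item If the estimator is an upper confidence bound, then on \emph{every} instance an alternate estimation finds a classifier that certifies the same bound, up to $m^{-1/2}$, from $\tO(m^2)$ positive samples (Theorem~\ref{thm:instance}).
\item For \emph{every} model of the posterior, distribution-free class-prior estimation is polynomial-time equivalent to learning the posterior up to scale. When an anchor set identifies $\pi$, this gives the Bayes classifier (Theorem~\ref{thm:model} and Corollary~\ref{cor:model}).
\item For separable classes, a test of $\pi=1$ against $\pi\le\alpha$ with $m$ samples of each kind gives a classifier with recall $1-\epsilon$ and precision almost $\alpha$ from $\tO(m^2/\epsilon)$ samples (Theorem~\ref{thm:sep}).
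\item The exponent $2$ cannot be lowered, and $m^2/\epsilon$ is optimal up to logarithms (Theorem~\ref{thm:lower}).
\end{itemize}

The closest earlier results concern fully labeled data. \citet{vadhan2017} and \citet{kothari2018} showed that learning is equivalent to refuting random labels. They combine the hybrid argument of \citet{yao1982} with boosting, and we follow this outline. A hybrid gives an advantage of order $1/m$, so boosting takes about $m^2$ rounds of $m$ samples each, and the cost is cubic. We reach the optimal quadratic cost by a hybrid whose second moment, as well as its mean, is of order $1/m$ up to a logarithm. A second obstacle is specific to PU learning: boosting reweights the two classes separately, but we cannot sample the negative class.

Theorem~\ref{thm:instance} is also a relative of the dense model theorem \citep{reingold2008}. A version with a larger polynomial cost can be assembled from a hybrid argument and the uniform min-max theorem of \citet{vadhanzheng2013}. \citet{marcussen2025} relate tests on many samples to classifiers for non-uniform circuits, where the cost of learning the classifier is not counted. \citet{gerber2023} show that classifier-based tests are minimax optimal for several specific families of distributions.

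\section{Formulation of PU Learning}
In this section, we fix the notation and recall the unbiased risk.

We can draw i.i.d.\ samples from the positive distribution $P$ and from the unlabeled distribution
\[
U=\pi P+(1-\pi)Q
\]
on an input space $\X$. The negative distribution $Q$ and the class-prior $\pi$ are unknown, but a lower bound $0<\pi_0\le\pi$ is given. We call $(P,U)$ an \emph{instance}. The density ratio is $r=\mathrm{d}P/\mathrm{d}U$, and the posterior is $\eta(\bm{x})=p(y=+1|\bm{x})=\pi r(\bm{x})$. We write $U[f]=\int f\,\mathrm{d}U$, and $fU$ is the measure with density $f$ with respect to $U$. A classifier is identified with the set $H$ that it labels positive.

\begin{dfn}[Maximal and trimmed class-priors]
For $0<\gamma\le1$, let
\[
\pi_{\max}=\max\{\kappa \mid \kappa P\le U\},\qquad
\pi_\gamma=\inf\left\{\frac{U[\phi]}{P[\phi]} \,\middle|\, 0\le \phi\le1,\ P[\phi]\ge\gamma\right\}.
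\]
\end{dfn}
We have $\pi\le\pi_{\max}\le\pi_\gamma\le 1$. The first three are equal under the \emph{anchor condition} $P(\eta=1)\ge\gamma$. Every classifier with $P(H)>0$ gives the bound $\pi_{\max}\le U(H)/P(H)$. We call $\kappa P(H)-U(H)$ the \emph{margin} of $H$ at $\kappa$. A positive margin certifies that $\pi_{\max}<\kappa$.

For a bounded score $g$, let $f=\sigma(g)$, where $\sigma(t)=1/(1+e^{-t})$. The risk of \citet{kato2018}, with a parameter $\kappa$ in place of the class-prior, is
\begin{align}
R^\kappa(g)&=U[\log(1+e^{g})]-\kappa P[g]\label{eq:risk}\\
&=\kappa P[\log(1+e^{-g})]+(U-\kappa P)[\log(1+e^{g})].\label{eq:nonneg}
\end{align}
It is non-negative if $\kappa\le\pi_{\max}$. For $|\phi|\le1$ we have $\log(1+f(e^\phi-1))\le f(\phi+\phi^2)$, and hence
\begin{equation}
R^\kappa(g+\phi)-R^\kappa(g)\le (fU-\kappa P)[\phi]+U[f\phi^2].\label{eq:smooth}
\end{equation}

An \emph{estimator} $A$ is a randomized algorithm that maps $m\ge1$ positive samples and $m'$ unlabeled samples to $[0,1]$. Our algorithms use $A$ only by running it. We call them \emph{efficient} if training, and evaluating the output at a point, take a number of calls to $A$ and of other operations that is polynomial in $m$, $m'$, $1/\pi_0$ and the inverse accuracy parameters. Operations on real numbers have unit cost. The notation $\tO$ hides logarithms of these quantities.

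\section{Alternate Estimation with an Arbitrary Estimator}
In this section, we show how an estimator lowers the risk (\ref{eq:risk}), and we then derive three reductions. All proofs are in the Appendix.

\subsection{Descent Direction from an Estimator}
Let $\mu$ and $\nu$ be distributions that we can sample. Let $D(\bm{x}_1,\dots,\bm{x}_m;\omega)\in\{0,1\}$ be a test with independent auxiliary randomness $\omega$. In our use, $D$ thresholds the output of $A$, its arguments form one dataset, and $\omega$ contains the other dataset and the random seed. The \emph{gap} of $D$ is $\Delta=\E_\nu D-\E_\mu D$, where the subscript gives the law of the i.i.d.\ arguments.

We construct a random function $h:\X\to[-1,1]$ as follows.
\begin{itemize}
\item Draw $\omega$, points $\bm{u}_1,\dots,\bm{u}_m\sim\mu$ and $\bm{v}_1,\dots,\bm{v}_m\sim\nu$, a uniform index $i\in\{1,\dots,m\}$, and a uniform $t\in[0,1]$.
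\item From these same $2m$ points, form $m$ lists $Z^1,\dots,Z^m$. The $j$th entry of each list is $\bm{v}_j$ with probability $t$ and $\bm{u}_j$ otherwise, independently.
\item Let $Z_{i\leftarrow\bm{x}}$ be the list $Z$ with its $i$th entry replaced by $\bm{x}$, and set
\[
\psi(\bm{x})=\frac1m\sum_{k=1}^m D(Z^k_{i\leftarrow\bm{x}};\omega),\qquad h(\bm{x})=\psi(\bm{x})-\psi(\bm{u}_i).
\]
\end{itemize}
Let $\Lambda=2+\log m$. A \emph{descent step} on a set $B$ replaces $g$ with $g-h\one_B/(10\Lambda)$. It is analyzed by the following two lemmas.

\begin{lmm}\label{lem:hybrid}
The function $h$ satisfies $\E\,\mu[h]=0$, $\ \E\,\nu[h]=\Delta/m$, and $\ \E\,\nu[h^2]\le\Lambda/m$.
\end{lmm}

\begin{lmm}\label{lem:descent}
Let $\mu$ and $\nu$ be supported on $B$. Suppose that for some $z,z'\ge0$ we have
\[
fU-\kappa P=z\nu-z'\mu\quad\text{and}\quad fU\le z\nu\qquad\text{on }B.
\]
If $\Delta\ge1/5$, a descent step on $B$ lowers $R^\kappa$ by at least $z/(100m\Lambda)$ in expectation.
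\end{lmm}

The second moment in Lemma~\ref{lem:hybrid} allows a step size of order $1/\log m$ instead of $1/m$. Thus about $m$ steps, with about $m$ samples each, lower the risk by a constant. No individual step has to be validated.

\subsection{Convergence to the Estimated Class-prior}
In this subsection, we assume nothing about the instance beyond $\pi\ge\pi_0$.

\paragraph{Assumption:} We ask that the estimator be an upper confidence bound.
\begin{asm}\label{asm:honest}
$A$ is \emph{honest at $U$}: for every distribution $P'$, its output on the instance $(P',U)$ is at least $\pi_{\max}(P',U)$ with probability at least $2/3$.
\end{asm}
We call $A$ \emph{honest} if this holds at every $U$. The distribution-free bound of \citet{blanchard2010} is an example. An estimator that underestimates $\pi_{\max}$ by at most $\xi$ becomes honest after adding $\xi$ and truncating at $1$.

\paragraph{Algorithm:} The current classifier $f$ defines synthetic positive data with law $fU/U[f]$. Their class-prior is $U[f]$, which is the updated class-prior of \citet{kato2018}. If $U[f]$ is clearly below $\kappa$, raising the intercept lowers $R^\kappa$. Otherwise an honest estimator must return about $\kappa$ or more on the synthetic data. If it returns less on the real data, then Lemma~\ref{lem:descent} applies. The risk therefore becomes negative, and a level set of $g$ certifies that the class-prior is below $\kappa$. Algorithm~\ref{alg} gives the details.

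\begin{algorithm}[tb]
\caption{Alternate Estimation with an Estimator $A$}\label{alg}
\begin{algorithmic}
\STATE Set $\tau=1/(4\lceil\sqrt m\rceil)$, $T=\lceil 80000\,m\Lambda/\pi_0\rceil$, $\hat\pi=1$, and $H=\X$.
\FOR{$\kappa=1,1-\tau,1-2\tau,\dots$ with $\kappa\ge\pi_0+3\tau$}
\STATE Set $g=0$ and return to the beginning of the training data.
\FOR{$k=1,\dots,T$}
\STATE Let $f=\sigma(g)$. Estimate $U[f]$ within $\tau$ by an average $\hat z$ over unlabeled data.
\IF{$\hat z<\kappa-2\tau$}
\STATE Replace $g$ with $g+\tau/2$.
\ELSE
\STATE Take a descent step on $\X$ with $\mu=P$, $\nu=fU/U[f]$, and $D=\one\{A\ge\kappa-3\tau\}$. The arguments of $D$ are the positive dataset, and the unlabeled dataset is drawn from $U$.
\ENDIF
\STATE If a set $\{g>s\}$ has margin at least $1/(2T)$ at $\kappa$ on hold-out data, let $H$ be this set and let $\hat\pi=\kappa$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

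\begin{thm}\label{thm:instance}
Suppose that Assumption~\ref{asm:honest} holds. Let $a$ be any number such that $A\le a$ with probability at least $2/3$ on $(P,U)$. With probability at least $9/10$, Algorithm~\ref{alg} returns $H$ and $\hat\pi$ with
\[
\pi\le\frac{U(H)}{P(H)}\le\hat\pi\le a+\frac1{\sqrt m},\qquad P(H)\ge\frac1{4T}.
\]
It is efficient and uses $\tO(m^2/\pi_0^2)$ positive and $\tO(m(m+m')/\pi_0^2)$ unlabeled samples.
\end{thm}
The precision of $H$ is $\pi P(H)/U(H)\ge\pi/(a+m^{-1/2})$. Hence a nearly pure top bin, as required by \citet{garg2021}, can be found on every instance on which any efficient honest estimator is accurate.

\subsection{Convergence to the Posterior}
An estimator may succeed on one instance by looking at a small region. To classify the whole space, we use an estimator that works under every input distribution.

\paragraph{Assumption:} A \emph{model} is any set $\mathcal{F}$ of functions from $\X$ to $[0,1]$. A function $\eta$ and a distribution $U$ with $U[\eta]>0$ define an instance with $\pi=U[\eta]$ and $P=\eta U/\pi$. Let $\xi,\epsilon\in(0,1)$.
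\begin{asm}\label{asm:model}
The true posterior belongs to $\mathcal{F}$. On every instance with posterior in $\mathcal{F}\cup\{1\}$ and class-prior at least $\epsilon\pi_0$, we have $\pi_{\max}\le A\le\pi_{1/2}+\xi$ with probability at least $2/3$.
\end{asm}
Thus $A$ only has to compete with classifiers that accept half of the positive data.

\paragraph{Theoretical Guarantee:} We first record the easy direction, which is a hold-out argument like those of \citet{scott2015} and \citet{garg2021}.
\begin{lmm}\label{lem:holdout}
Given $\hat r:\X\to[0,\infty)$ and $\zeta\in(0,1)$, one can compute $\hat\pi$ from $\tO(1/\zeta^2)$ samples such that the following hold with probability at least $0.99$. First, $\hat\pi\ge\pi_{\max}$. Second, if $U[|\hat r-r|]\le\zeta$, then $\hat\pi\le\pi_\gamma+4\zeta/\gamma$ for all $\gamma$. If in addition $P(\eta=1)\ge\gamma$, the error of $\{\hat\pi\hat r>1/2\}$ exceeds the Bayes error by at most $10\zeta/\gamma$.
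\end{lmm}

\begin{thm}\label{thm:model}
Suppose that Assumption~\ref{asm:model} holds. Let $\rho=\xi$ if $A$ is honest, and let $\rho=1/(25\sqrt m)$ otherwise. An efficient algorithm, which does not know $\mathcal{F}$, returns $\hat r$ such that
\[
U[|\hat r-r|]\le8\xi+9\epsilon
\]
with probability at least $9/10$. It uses $\tO\big(m^2/(\rho\pi_0\epsilon^2)\big)$ positive samples and $\tO\big(m(m+m')/(\rho\pi_0^2\epsilon^2)\big)$ unlabeled samples.
\end{thm}

\begin{cor}\label{cor:model}
Let $(\mathcal{F}_d)$ be any sequence of models that contain the constant $1$. Consider the following tasks on all their instances with $\pi\ge\pi_0$, in time polynomial in $d$, $1/\pi_0$, $1/\xi$, and $1/\gamma$ where it occurs. If one is solvable, then all are.
\begin{enumerate}
\item[(i)] Return $\hat\pi\in[\pi_{\max},\pi_{1/2}+\xi]$ with probability $2/3$.
\item[(ii)] Return $\hat r$ with $U[|\hat r-r|]\le\xi$ with probability $9/10$.
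\item[(iii)] Return $\hat\pi\in[\pi_{\max},\pi_\gamma+\xi]$ with probability $2/3$, by an honest estimator.
\end{enumerate}
In that case, under the anchor condition, the Bayes error can be approached within $\xi$ in polynomial time.
\end{cor}

\paragraph{Necessity of the assumptions:} Some condition on other instances is needed, since a constant estimator can be exactly right on one instance and carry no information. Assumption~\ref{asm:model} also covers input distributions without an anchor set, for a similar reason. If a known region were always an anchor set, the ratio on that region would estimate $\pi$ and reveal nothing about the posterior elsewhere.

\subsection{Separable Classes}
In this subsection, $\eta=\one_c$ for a set $c$, as in the PAC model of \citet{denis1998}. We no longer need honesty for the quadratic bound, and a very coarse estimator is enough. Fix $0<\beta<\alpha<1$.

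\begin{asm}\label{asm:sep}
We have $m'=m$, and there is a known number $a$ with the following property. For every distribution $U'$, on the instance $(U'(\cdot|c),U')$, the event $A\le a$ has probability at least $2/3$ if $U'(c)\in[\beta,\alpha]$, and at most $1/3$ if $U'(c)=1$.
\end{asm}

Although we cannot sample the negative class, we can reweight it by thinning the unlabeled data and then putting positive samples back. The result must again be a separable instance, since $A$ has no guarantee elsewhere. For this we use a value of $\pi$ that is accurate to order $1/m$, far beyond the accuracy of $A$. We therefore try all $\kappa$ in a fine grid on the same data, which costs time but almost no samples. Guessing the class-prior goes back to \citet{denis1998}, and modifying a sample while preserving its noise model appears in \citet{kalaiservedio2005}.

\begin{thm}\label{thm:sep}
Suppose that Assumption~\ref{asm:sep} holds, and let $0<\epsilon\le1/2$. An efficient algorithm returns $H$ such that
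\[
P(H)\ge1-\epsilon,\qquad U(H)\le\pi/\beta
\]
with probability at least $9/10$. It uses $\tO(m^2/(\pi_0\epsilon))$ samples, where the hidden constant is polynomial in $1/(\alpha-\beta)$.
\end{thm}
The precision of $H$ is at least $(1-\epsilon)\beta$, and its error is at most $\pi(1/\beta-1+2\epsilon)$.

\begin{cor}\label{cor:sep}
Let $(\mathcal{C}_d)$ be any sequence of concept classes. Consider the following tasks at a constant level $\alpha$, for all $c\in\mathcal{C}_d$ and all $U$ with $\pi\ge\pi_0$, in time polynomial in $d$, $1/\pi_0$, and $1/\epsilon$.
\begin{enumerate}
\item[(i)] Distinguish $\pi=1$ from $\pi\le\alpha$ with probability $2/3$.
\item[(ii)] Return $\hat\pi$ with $(1-\epsilon)\pi\le\hat\pi\le\pi/\alpha$ with probability $2/3$.
\item[(iii)] Return $H$ with $P(H)\ge1-\epsilon$ and $U(H)\le\pi/\alpha$ with probability $9/10$.
\end{enumerate}
If one is solvable at level $\alpha$, then all are solvable at every level below $\alpha$, and $(\mathcal{C}_d)$ is PAC learnable in polynomial time from labeled data.
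\end{cor}
The three tasks thus have the same computational threshold, and averaging a classifier over unlabeled data reaches it. An estimator with constant additive error $\xi<1/2$ solves (i) for $\alpha<1-2\xi$. Hence, for a class that is hard to learn, no efficient estimator improves on the worst-case error of the guess $\hat\pi=1/2$ by a constant. Intersections of polynomially many halfspaces are such a class under lattice assumptions \citep{klivans2009}.

\section{Lower Bounds}
In this section, we show that squaring the sample size is unavoidable. Estimation with $\sqrt d$ samples where learning needs $d$ is familiar for labeled data \citep{kearnsron2000,kong2018}, and we adapt it to our assumptions.

\begin{thm}\label{thm:lower}
The following lower bounds hold for all algorithms that succeed with probability at least $1/2$, even if they know $U$ and have unlimited time.
\begin{enumerate}
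\item[(a)] Fix $0<\xi\le1/10$. The class of sets of at most $d+1$ integers has an honest estimator with $m=m'=O(\sqrt d)$ that satisfies Assumption~\ref{asm:model}, and Assumption~\ref{asm:sep} with $\beta=1/2$ and $\alpha=3/4$. For $\pi_0=1/40$ and $\epsilon\le1/40$, finding $H$ with $P(H)\ge1-\epsilon$ and $U(H)\le2\pi$ takes $\Omega(d/\epsilon)$ positive samples. Finding $\hat r$ with $U[|\hat r-r|]\le1/80$ takes $\Omega(d)$ positive samples.
\item[(b)] Let $U=\mathcal{N}(\bm 0,I_d)$ and $\eta(\bm{x})=\sigma(b\,\bm{w}^\top\bm{x})$, where $\bm{w}$ is an unknown unit vector and $b$ is a large absolute constant. Then $\pi=1/2$. An estimator that is honest at $U$ returns $0.51$ with probability at least $2/3$ from $m=O(\sqrt d)$ samples. Finding $H$ with $U(H)/P(H)\le0.99$ and $P(H)\ge d^{-10}$ takes $\Omega(d/\log d)$ positive samples.
\end{enumerate}
\end{thm}
Up to logarithms, part (a) matches Theorem~\ref{thm:sep} in $m$ and $\epsilon$, and the honest case of Theorem~\ref{thm:model} in $m$. Part (b) matches Theorem~\ref{thm:instance} in $m$, already for the linear logistic model used by \citet{kato2018}.

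\section{Discussion and Conclusion}
We showed that a class-prior estimator can be turned into a classifier by descent on the unbiased PU risk. In terms of polynomial-time computation, the first step of the two-step approach is therefore as hard as the whole problem, and nothing is lost by reading the class-prior off a classifier. In terms of data, a separate estimator can save a square root. If it is honest or the classes are separable, it can save no more, up to logarithms.

Our results are reductions rather than practical methods. Their constants are large, and the classifiers they return call the estimator and need not belong to the model. One case of the sample size remains open: for overlapping classes and estimators with no guarantee outside the model, the optimal exponent lies between $2$ and $5/2$.

\appendix

\section{Proof of Lemma 1}
\begin{proof}
Given $i$, the function $\psi$ is independent of $(\bm{u}_i,\bm{v}_i)$, because the $i$th entry of each list is overwritten. Hence
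\[
\E\,\mu[h]=0,\qquad \E\,\nu[h]=\E\,h(\bm{v}_i),\qquad \E\,\nu[h^2]=\E\,h(\bm{v}_i)^2.
\]
Fix $\omega$ and the $2m$ points. For $\bm p\in[0,1]^m$, let $F(\bm p)$ be the mean of $D$ on a list whose $j$th entry is $\bm{v}_j$ with probability $p_j$ and $\bm{u}_j$ otherwise, independently. This is a multilinear polynomial. Put $F_j(t)=\partial_jF(t,\dots,t)$. Given also $i$ and $t$, the value $h(\bm{v}_i)$ is an average of $m$ i.i.d.\ variables in $[-1,1]$ with mean $F_i(t)$. By the chain rule,
\[
\frac1m\sum_{j=1}^m\int_0^1F_j(t)\,\mathrm{d}t=\frac{D(\bm{v}_1,\dots,\bm{v}_m;\omega)-D(\bm{u}_1,\dots,\bm{u}_m;\omega)}{m}.
\]
Taking expectations gives $\E\,\nu[h]=\Delta/m$.

Next, let $\chi_j$ indicate that the $j$th entry is chosen to be $\bm{v}_j$. The variables $(\chi_j-t)/\sqrt{t(1-t)}$ are orthonormal and centered, and the covariance of $D$ with the $j$th one is $\sqrt{t(1-t)}\,F_j(t)$. Bessel's inequality gives $t(1-t)\sum_jF_j(t)^2\le\mathrm{Var}(D)\le1/4$. Also $|F_j|\le1$, and the conditional variance of $h(\bm{v}_i)$ is at most $1/m$. Therefore
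\begin{align*}
\E\,h(\bm{v}_i)^2&\le\frac1m+\int_0^1\min\Big\{1,\frac1{4mt(1-t)}\Big\}\mathrm{d}t\\
&\le\frac1m+2\int_0^{1/2}\min\Big\{1,\frac1{2mt}\Big\}\mathrm{d}t=\frac{2+\log m}{m}.\qedhere
\end{align*}
\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
Let $\lambda=1/(10\Lambda)$. By (\ref{eq:smooth}), the risk changes by at most $-\lambda z\,\nu[h]+\lambda z'\mu[h]+\lambda^2z\,\nu[h^2]$. By Lemma~\ref{lem:hybrid}, the expectation is at most
\[
\frac zm\Big(-\frac\lambda5+\lambda^2\Lambda\Big)=-\frac{z}{100m\Lambda}.\qedhere
\]
\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
For each multiple $\kappa\le1$ of $\zeta$, let $H_\kappa=\{\kappa\hat r>1\}$ and estimate its margin at $\kappa$ within $\zeta$. By Hoeffding's inequality, $\tO(1/\zeta^2)$ samples make all estimates correct with probability $0.99$. Let $\hat\pi$ be the smallest $\kappa$ whose estimate exceeds $\zeta$, or $1$ if there is none. Such a $\kappa$ has a positive margin, so $\hat\pi\ge\pi_{\max}$.

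Suppose that $U[|\hat r-r|]\le\zeta$ and $\pi_\gamma+3\zeta/\gamma<\kappa\le1$. By the definition of $\pi_\gamma$, some $0\le\phi\le1$ has $U[(\kappa r-1)\phi]>3\zeta$. Since $(\kappa\hat r-1)(\one_{H_\kappa}-\phi)\ge0$ pointwise,
\[
U[(\kappa r-1)(\one_{H_\kappa}-\phi)]\ge-\zeta.
\]
The margin of $H_\kappa$ thus exceeds $2\zeta$, and its estimate exceeds $\zeta$. Hence $\hat\pi\le\pi_\gamma+3\zeta/\gamma+\zeta\le\pi_\gamma+4\zeta/\gamma$.

Under the anchor condition, $\pi_\gamma=\pi$. The excess error of the plug-in classifier is at most $2U[|\hat\pi\hat r-\pi r|]\le2\zeta+2|\hat\pi-\pi|\le10\zeta/\gamma$.
\end{proof}

\section{Conventions for the Proofs of Theorems 1--3}\label{app:conv}
\paragraph{Estimates:} By the Chernoff bounds, the mean $y$ of a $[0,1]$-valued variable is estimated from $O(\log(1/q)/(\tau^2s))$ draws so that
\begin{equation}
|\hat y-y|\le\tau\max\{y,s\},\label{eq:chernoff}
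\end{equation}
except with probability $q$. To \emph{decide between} two overlapping inequalities means to use such estimates to output one that is true. Within a run, that is, for one value of $\kappa$, every estimate and every descent step uses fresh data. We choose $q$ so that all estimates in a run are correct with probability $0.99$, which costs a logarithmic factor.

\paragraph{Number of rounds:} Suppose that the risk starts at $R_0$ and that, up to a stopping time, it stays above $-R_1$ and each round lowers it by at least $\delta$ in conditional expectation. Summing the decreases shows that the expected number of these rounds is at most $(R_0+R_1)/\delta$. We apply this to the rounds before the first incorrect estimate. This is legitimate because the estimates of a round precede its descent steps.

\paragraph{Budgets:} Rejection sampling has a random cost, and we bound its expectation. A run is stopped when its number of rounds, positive samples, or unlabeled samples exceeds $100$ times the bound on the expectation. By Markov's inequality, this adds at most $0.03$ to the failure probability. The final estimates use independent hold-out data and fail with probability at most $0.01$. The total is below $0.1$. Evaluating a score at a point takes at most $2m$ calls to $A$ per past round, so all three algorithms are efficient.

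\section{Proof of Theorem 1}
\begin{proof}
The algorithm produces $O(T\sqrt m)$ scores, all independent of the hold-out data. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, $\tO(T^2)$ hold-out samples estimate the margins of all their level sets within $1/(4T)$. Every accepted set then has margin at least $1/(4T)$. This proves all the inequalities except $\hat\pi\le a+m^{-1/2}$.

Since $4\tau\le m^{-1/2}$, we may assume $a+4\tau<1$. Honesty on $(P,U)$ implies $a\ge\pi_{\max}\ge\pi_0$. Consider the run with the grid value $\kappa\in(a+3\tau,a+4\tau]$, and let $z=U[f]$ in some round.

If $\hat z<\kappa-2\tau$, then $z\le\kappa-\tau$. By (\ref{eq:smooth}), the risk changes by at most $-\tau^2/2+\tau^2/4\le-1/(256m)$.

Otherwise $z\ge\kappa-3\tau>a\ge\pi_0$. Since $z\nu=fU\le U$, we have $\pi_{\max}(\nu,U)\ge\kappa-3\tau$. Honesty gives $\E_\nu D\ge2/3$, and the choice of $a$ gives $\E_PD\le1/3$. Lemma~\ref{lem:descent} applies with $z'=\kappa$.

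In both cases the expected decrease is at least $\delta=\pi_0/(200m\Lambda)$. The risk starts at $\log2$ and changes by at most $2$ per round. It is therefore at least $-3$ up to and including the first time that it is at most $-1$. The expectation of this time is at most $4/\delta\le T/100$.

When this time occurs within $T$ rounds, we have $|g|\le T$. With $g_+=\max\{g,0\}$,
\[
-1\ge R^\kappa(g)\ge U[g_+]-\kappa P[g_+]=-\int_0^T\big(\kappa P(g>s)-U(g>s)\big)\mathrm{d}s.
\]
Some level set thus has margin at least $1/T$, and it passes the hold-out check. Hence $\hat\pi\le\kappa\le a+4\tau$.

We sample $\nu$ by accepting an unlabeled point $\bm{x}$ with probability $f(\bm{x})$. A round therefore takes at most $m$ positive samples and, in expectation, $\tO(m/\pi_0+m')$ unlabeled samples. All runs share the same training data. Adding the hold-out data gives the stated sizes.
\end{proof}

\section{Proof of Theorem 2 and Corollary 1}
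We boost within the level sets of the score, as in \citet{kalai2004}.
\begin{proof}[Proof of Theorem~\ref{thm:model}]
Let $\kappa=\pi_0$, $\delta=\pi_0\epsilon/(400m\Lambda)$, and $L=\log(2/\delta)$. We start from $g=0$ and keep $|g|\le L$. The \emph{cells} are the sets $\{j\rho\le g<(j+1)\rho\}$ with $j\in\mathbb{Z}$ and positive $U$-measure. There are at most $K=\lceil2L/\rho\rceil+2$ of them.

For a cell $B$, let $P_B$ and $U_B$ be the conditional distributions, and put
\[
z_B=U[f\one_B],\qquad \nu_B=f\one_BU/z_B.
\]
We use $D=\one\{A\ge1-\xi\}$ as a function of the positive dataset, with the unlabeled dataset drawn from $U_B$.

\paragraph{Synthetic data:} We claim that $\E_{\nu_B}D\ge0.6$. Since $\log\sigma$ is $1$-Lipschitz, $\mathrm{d}\nu_B/\mathrm{d}U_B\in[e^{-\rho},e^\rho]$. If $A$ is honest, the claim follows from $\pi_{\max}(\nu_B,U_B)\ge e^{-\xi}\ge1-\xi$.

Otherwise, Assumption~\ref{asm:model} with the posterior $1$ gives $\E_{U_B}D\ge2/3$. The Kullback--Leibler divergence of $\nu_B$ from $U_B$ is at most $(e^\rho-1)^2\le4\rho^2$. By Pinsker's inequality, the total variation distance between their $m$-fold products is at most $\sqrt{2m}\,\rho<0.06$. The claim follows again.

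\paragraph{One round:}
\begin{enumerate}
\item For each cell, decide between $P(B)\le\epsilon/K$ (\emph{light}) and $P(B)\ge\epsilon/(2K)$ (\emph{heavy}).
\item For each heavy cell, decide between $\E_{P_B}D\le0.4$ (\emph{active}) and $\E_{P_B}D\ge0.35$ (\emph{passive}).
\item Let $y$ be the total $P$-mass of the active cells. Decide between $y\le2\epsilon$ and $y\ge\epsilon$. In the first case, stop.
\item For each active cell, decide between $z_B\le\kappa P(B)/2$ and $z_B\ge\kappa P(B)/4$.
\item On cells of the first kind, add $1/2$ to $g$. On cells of the second kind, take a descent step with $\mu=P_B$ and $\nu=\nu_B$. Then truncate $g$ to $[-L,L]$.
\end{enumerate}

By (\ref{eq:smooth}), a cell of the first kind changes the risk by at most $\frac34z_B-\frac12\kappa P(B)\le-\kappa P(B)/8$. On a cell of the second kind the gap is at least $1/5$, so Lemma~\ref{lem:descent} gives an expected decrease of at least $\kappa P(B)/(400m\Lambda)$. The cells are disjoint, and these decreases add up to at least $\delta$. By (\ref{eq:nonneg}), truncation increases the risk by at most $\log(1+e^{-L})\le\delta/2$. The risk is non-negative, so the expected number of rounds is $O(1/\delta)=\tO(m/(\pi_0\epsilon))$.

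A heavy cell has $U(B)\ge\pi_0\epsilon/(2K)$. We can sample $\nu_B$ from $U_B$ with acceptance probability at least $e^{-\rho}\ge1/e$. Each part of a round draws data until all relevant cells have received enough points. A round therefore takes, in expectation, $\tO(Km/\epsilon)$ positive and $\tO(K(m+m')/(\pi_0\epsilon))$ unlabeled samples. This includes the estimates (\ref{eq:chernoff}) and gives the stated totals.

\paragraph{The final cells:} Let $B$ be a passive cell with $P(B)\ge\epsilon U(B)$. The instance $(P_B,U_B)$ has posterior $\eta$ and class-prior $\pi P(B)/U(B)\ge\epsilon\pi_0$. The events $A\ge1-\xi$ and $A\le\pi_{1/2}(P_B,U_B)+\xi$ have probabilities at least $0.35$ and $2/3$, so they intersect. Hence $\pi_{1/2}(P_B,U_B)\ge1-2\xi$.

Choose $S$ with $P_B(S)-U_B(S)=\TV(P_B,U_B)$, and let $\phi=(1+\one_S)/2$. Then $1/2\le P_B[\phi]\le1$, and
\[
1-2\xi\le\frac{U_B[\phi]}{P_B[\phi]}\le1-\frac{\TV(P_B,U_B)}2.
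\]
Thus $\TV(P_B,U_B)\le4\xi$. All other cells are light, are active, or have $P(B)<\epsilon U(B)$. Their total $P$-mass is at most $4\epsilon$. The function $\bar r$ that equals $P(B)/U(B)$ on each cell $B$ therefore satisfies
\[
U[|\bar r-r|]=\sum_{B:\,P(B)>0}2P(B)\,\TV(P_B,U_B)\le8\xi+8\epsilon.
\]

Finally, let $\hat r=\min\{\hat P(B)/\hat U(B),1/\pi_0\}$ on $B$, where $\hat P$ and $\hat U$ are hold-out frequencies, and let $\hat r=0$ if $\hat U(B)=0$. Since $\hat r,\bar r\in[0,1/\pi_0]$, on each cell we have
\[
U(B)|\hat r-\bar r|\le|\hat P(B)-P(B)|+\frac2{\pi_0}|\hat U(B)-U(B)|.
\]
With $n$ positive and $n'$ unlabeled samples, the sum over cells has expectation at most $\sqrt{K/n}+2\sqrt{K/n'}/\pi_0$. Taking $n=O(K/\epsilon^2)$ and $n'=O(K/(\pi_0\epsilon)^2)$ makes it at most $\epsilon$ with probability $0.99$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Theorem~\ref{thm:model}, with both accuracy parameters equal to $\xi/17$, gives (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), run the learner with accuracy $\zeta=\gamma\xi/4$ and apply Lemma~\ref{lem:holdout}. We impose the time bound of the learner on all inputs, with default value $0$. The resulting estimator is honest because the first claim of that lemma holds for every $\hat r$. Taking $\gamma=1/2$ gives (iii)$\Rightarrow$(i). The statement on the Bayes error is the last claim of Lemma~\ref{lem:holdout}.
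\end{proof}

\section{Proof of Theorem 3 and Corollary 2}
\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\theta=(\alpha+\beta)/2$ and $\tau=(\alpha-\beta)/20$. Then
\begin{equation}
\tau\le\frac1{20},\qquad \frac\theta\beta\ge1+10\tau,\qquad \frac\theta\alpha\le1-10\tau,\qquad 1-\theta\ge10\tau.\label{eq:theta}
\end{equation}
We make one run for each $\kappa\in[\pi_0,1]$ in the grid that starts at $\pi_0$ and has spacing $\tau\pi_0/m$. All runs use the same data. We analyze a run with $(1-\tau/m)\pi\le\kappa\le\pi$.

\paragraph{Phases:} A run has phases $j=0,\dots,\lceil\log_2(2/\epsilon)\rceil-1$. Phase $j$ starts with a set $G$ such that $P(G)\le p=2^{-j}$, where initially $G=\X$. Put $s=\kappa p$. In this phase we restrict both measures in the risk to $G$, and we start from $g=\log s$. The restricted risk is non-negative by (\ref{eq:nonneg}), and it is initially at most $s(1+\log(1/s))$.

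In each round, let
\[
B=\{\bm{x}\in G\mid f(\bm{x})\le\theta\},\qquad B'=G\setminus B,\qquad e(S)=U[f\one_S]-\kappa P(S),
\]
and proceed as follows.
\begin{enumerate}
\item For $S=B$ and $S=B'$, decide between $|e(S)|\le2\tau s$ and $|e(S)|\ge\tau s$, finding the sign of $e(S)$ in the second case. If the second case occurs, choose one such $S$, subtract $(\tau/4)\,\mathrm{sign}(e(S))$ from $g$ on $S$, and end the round.
\item Decide between $P(B)\le p/2$ and $P(B)\ge p/4$. In the first case, label $B'$ positive and start the next phase with $G=B$.
\item In the second case, take the descent step on $B$ described below.
\end{enumerate}
We have $\kappa P(S)\le s$ and $U[f\one_S]\le s+|e(S)|$. Hence (\ref{eq:chernoff}), with $\tau/10$ in place of $\tau$, makes these decisions from $\tO(1/(\tau^2s))$ samples. By (\ref{eq:smooth}), an update in item 1 changes the risk by at most
\[
-\frac\tau4|e(S)|+\frac{\tau^2}{16}\big(s+|e(S)|\big)\le-\frac\tau8|e(S)|\le-\frac{\tau^2s}8.
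\]

\paragraph{The descent step:} Define two non-negative measures on $B$ by
\[
W=fU+\frac{\theta-f}{1-\theta}\,\kappa P,\qquad W_+=\frac{\theta(1-f)}{1-\theta}\,\kappa P.
\]
On $B$ they satisfy
\begin{equation}
fU\le W,\qquad fU-\kappa P=W-\frac{W_+}\theta,\qquad W=W_++f(U-\kappa P).\label{eq:W}
\end{equation}
Write $|\cdot|$ for total mass, and let $\nu=W/|W|$ and $\mu=W_+/|W_+|$. This time $D=\one\{A\le a\}$ is a function of the \emph{unlabeled} dataset, and the positive dataset is drawn from $\mu$. Since $\mu(c)=1$, Assumption~\ref{asm:sep} gives $\E_\mu D\le1/3$.

We next bound $\E_\nu D$. Since $f\le\theta$ on $B$, we have $|W_+|/\theta\ge\kappa P(B)\ge s/4$. By (\ref{eq:W}), $|W|=|W_+|/\theta+e(B)$. Therefore
\[
1-8\tau\le\frac{\theta|W|}{|W_+|}\le1+8\tau,\qquad |W|\ge\frac s8.
\]
Let $W^\circ=W_++f\one_{B\setminus c}U$ and $\nu^\circ=W^\circ/|W^\circ|$. Then $\nu^\circ(\cdot|c)=\mu$. Since $\one_cU=\pi P$, on $B$ we have
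\[
0\le W-W^\circ=(\pi-\kappa)fP\le\frac\tau m\,fU\le\frac\tau m\,W.
\]
It follows that $\TV(\nu,\nu^\circ)\le\tau/m$. Together with (\ref{eq:theta}), it also gives
\[
\beta\le\frac\theta{1+8\tau}\le\nu^\circ(c)=\frac{|W_+|}{|W^\circ|}\le\frac\theta{(1-8\tau)(1-\tau)}\le\alpha.
\]
Assumption~\ref{asm:sep}, applied to $U'=\nu^\circ$, now yields $\E_\nu D\ge2/3-\tau$. The gap is at least $1/5$. By (\ref{eq:W}) and Lemma~\ref{lem:descent}, the step lowers the risk by at least $s/(800m\Lambda)$ in expectation.

\paragraph{Sample size:} To sample $\mu$, draw from $P$ and accept with probability $(1-f)\one_B$. This succeeds with probability at least $(1-\theta)p/4$.

To sample $\nu$, put $M=\kappa/(1-\theta)$. With probability $1/(1+M)$, draw from $U$ and accept with probability $f\one_B$. Otherwise, draw from $P$ and accept with probability $(\theta-f)\one_B$. This succeeds with probability $|W|/(1+M)=\Omega(\tau s)$.

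Up to powers of $1/\tau$, a phase thus has $\tO(m)$ rounds of $\tO(m/s)$ samples each, in expectation. Since $s\ge\pi_0\epsilon/2$, the total is $\tO(m^2/(\pi_0\epsilon))$.

\paragraph{The output:} Let $H$ be the union of the disjoint sets $B'$ that were labeled positive. After the last phase, $P(H)\ge1-\epsilon/2$. Each such $B'$ satisfies
\[
\theta\,U(B')\le U[f\one_{B'}]\le\kappa P(B')+2\tau\kappa2^{-j}.
\]
Summing over $j$ gives $U(H)\le(1+4\tau)\pi/\theta$.

It remains to select among the runs on hold-out data. For each output $H$, decide between $P(H)\ge1-\epsilon$ and $P(H)<1-\epsilon/2$, and keep $H$ in the first case. The run analyzed above is kept. Every kept set has $U(H)\ge\pi_0/2$, so we can estimate $U(H)$ within a factor $1\pm\tau$. We return the set with the smallest estimate. It satisfies
\[
U(H)\le\frac{(1+\tau)(1+4\tau)}{1-\tau}\cdot\frac\pi\theta\le(1+10\tau)\frac\pi\theta\le\frac\pi\beta.
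\]
The selection takes $\tO(1/\epsilon+1/(\tau^2\pi_0))$ samples.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We prove a cycle of implications, each with an arbitrarily small loss in the level. Theorem~\ref{thm:sep} gives (i)$\Rightarrow$(iii). A set as in (iii) has $(1-\epsilon)\pi\le U(H)\le\pi/\alpha$, so using $\epsilon/2$ and estimating $U(H)$ gives (ii). For $\beta<\alpha$ and $\epsilon<1-\beta/\alpha$, an estimate as in (ii) distinguishes $\pi=1$ from $\pi\le\beta$.

Now suppose that we have labeled data and can solve (iii) at level $\beta$. If one class has probability $O(\epsilon)$, a constant classifier suffices. Otherwise we can sample $P$ and $Q$ efficiently, and we mix them with $\pi=\beta\epsilon$. The resulting $H$ has $P(H)\ge1-\epsilon$ and $Q(H)\le\epsilon/(1-\pi)\le2\epsilon$ for $\epsilon\le1/2$.
\end{proof}

\section{Proof of Theorem 4}
\begin{proof}[Proof of (a)]
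We first give the estimator. Let $C$ be a large constant and let $n_0=C/\xi^2$. Let $S$ be the set of values among the first $\lceil C\sqrt d\rceil$ positive samples. Draw $n=\lceil80n_0\sqrt d\rceil$ further samples of each kind, and let $N_P$ and $N_U$ count those in $S$. Return $\min\{1,N_U/N_P+\xi/2\}$ if $N_P\ge n_0$, and return $1$ otherwise.

Fix any instance, condition on $S$, and put $M=nP(S)$. If $M\le n_0/10$, the output is $1$ with probability at least $0.9$. Otherwise, by Chebyshev's inequality, a binomial variable with mean at most $M$ is within $\xi M/8$ of its mean with probability at least $0.95$. The count $N_U$ stochastically dominates a binomial variable with mean $\pi_{\max}M$. Hence $N_U/N_P\ge\pi_{\max}-\xi/4$ with probability at least $0.9$, and the estimator is honest.

On an instance of the class, $U(S)=\pi P(S)$. Points of $P$-mass below $1/(40d)$ have total mass at most $1/20$. While $P(S)<1/2$, each draw therefore adds a new point of mass at least $1/(40d)$ with probability at least $0.45$. Thus $P(S)\ge1/(40\sqrt d)$, and hence $M\ge2n_0$, with probability at least $0.9$. The same Chebyshev bound then gives $N_P\ge n_0$ and $|N_U/N_P-\pi|\le\xi/2$. The output lies in $[\pi,\pi+\xi]$ with probability at least $0.8$. Together with honesty, this verifies both assumptions, with $a=0.9$.

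For the lower bound, let $N=\lceil d/\epsilon\rceil$. Let $U$ put mass $1/40$ on $0$ and spread the rest uniformly on $\{1,\dots,N\}$. Let $c=\{0\}\cup V$, where $V$ is a uniformly random $d$-subset of $\{1,\dots,N\}$. Then
\[
0.9\epsilon\le U(V)\le\epsilon,\qquad \frac1{40}\le\pi\le\frac1{20},\qquad 18\epsilon\le P(V)\le40\epsilon.
\]
A successful $H$ contains at least $17d/18$ points of $V$ and at most $N/9$ points of $\{1,\dots,N\}$. We may assume that the algorithm always obeys the second constraint.

With at most $d/(400\epsilon)$ positive samples, it sees at most $d/10$ points of $V$ in expectation. Given the data, the rest of $V$ is a uniform subset of the unseen points, of which there are at least $39N/40$. Hence $\E|H\cap V|\le d/10+40d/351<0.22d$. By Markov's inequality, the success probability is below $1/4$.

Finally, take $\epsilon=1/40$. The value of $\pi$ is the same for all $V$. If $U[|\hat r-r|]\le1/80$, then $H=\{\hat r>1/(2\pi)\}$ differs from $c$ on a set of $U$-mass at most $\pi/40$, so it is successful. This proves the last claim.
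\end{proof}

\begin{proof}[Proof of (b)]
Write $P_{\bm{w}}$ for the positive distribution. Its density ratio is $2\sigma(b\,\bm{w}^\top\bm{x})\le2$. Let $M(\kappa)$ be the mean of a standard normal variable conditioned on its upper tail of probability $\kappa$. This function is strictly decreasing. If $\kappa P'\le U$, the mean of $P'$ has norm at most $M(\kappa)$, because in each direction the upper tail maximizes the mean. The norm $M_b$ of the mean of $P_{\bm{w}}$ does not depend on $d$ and tends to $M(1/2)$ as $b\to\infty$. Fix $b$ with $M_b>M(0.51)$.

The estimator computes
\[
Y=\frac1{m(m-1)}\sum_{i\ne j}\bm{x}_i^\top\bm{x}_j
\]
from the positive samples. It returns $0.51$ if $Y>(M_b^2+M(0.51)^2)/2$, and $1$ otherwise. The expectation of $Y$ is the squared norm of the mean. If $P'\le2U$, the second moment matrix of $P'$ is at most $2I_d$, so $\mathrm{Var}(Y)=O(1/m+d/m^2)$. For $m=\lceil C\sqrt d\rceil$ with $C$ large, Chebyshev's inequality gives the following with probability at least $2/3$: the output is $0.51$ on $P_{\bm{w}}$, and it is $1$ on any $P'$ with $\pi_{\max}(P',U)>0.51$. For all other $P'$, honesty is automatic.

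For the lower bound, fix a set $H$ with $U(H)\ge d^{-10}/2$, and let $G_H(\bm{w})=P_{\bm{w}}(H)/U(H)-1$. This function is odd on the unit sphere. For a unit vector $\bm{v}$ and $t>0$, Jensen's inequality gives
\[
\exp\big(t\,\E_U[\,|\bm{v}^\top\bm{x}|\mid H]\big)\le\frac{2e^{t^2/2}}{U(H)}.
\]
Optimizing $t$ yields $\E_U[\,|\bm{v}^\top\bm{x}|\mid H]\le\sqrt{2\log(2/U(H))}$. Since $2\sigma(b\,\cdot)$ is $(b/2)$-Lipschitz, $G_H$ is $O(\sqrt{\log d})$-Lipschitz.

L\'evy's inequality states that an $L$-Lipschitz function on the unit sphere exceeds its median by $t$ with probability at most $2e^{-c_0dt^2/L^2}$, for an absolute constant $c_0>0$ \citep{ledoux2001}. For uniform $\bm{w}$, it follows that $G_H(\bm{w})\ge0.01$ with probability at most $2e^{-c_1d/\log d}$, where $c_1>0$ is absolute.

A successful output has $U(H)\ge d^{-10}/2$ and $G_H(\bm{w})\ge0.01$. If the $n$ positive samples were drawn from $U$, the output would be independent of $\bm{w}$, and the bound above would apply. Their true law has density at most $2^n$ with respect to $U^n$. The success probability, averaged over $\bm{w}$, is therefore at most $2^{n+1}e^{-c_1d/\log d}$. Hence $n=\Omega(d/\log d)$.
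\end{proof}

\end{document}
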